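\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exponentially many stable periodic trajectories in a chemical reaction model with discontinuous inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many $\tau$-periodic trajectories one bounded measurable input can generate in a system $\dot x=Ax+g(x)+u(t)$ with a prescribed nonlinearity. The question is answered for the first-order exothermic reaction in an adiabatic stirred tank studied by Zuyev and Benner. We assume a dimensionless rate constant of at least $10^5$ and a triangular control set that admits sufficiently cold feeds. Two explicit thresholds separate three cases: the maximal number of periodic trajectories is one, is three, or lies between $e^{c\tau}$ and $e^{C\tau}$ for all large $\tau$. In the last case, bang-bang inputs produce exponentially many asymptotically stable trajectories, although no constant input gives more than three equilibria. The same method applies to every scalar polynomial nonlinearity of degree $d\ge2$ with inputs of unrestricted amplitude. There the maximal number is either at most $d$ for all $\tau$ or at least $e^{c\tau}$ for all large $\tau$, and a sign condition decides which.
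\end{abstract}

\noindent\textbf{Novelty statement.}
\begin{itemize}
\item Sharp thresholds between one, three, and exponentially many periodic trajectories of the above reaction model
\item A construction of exponentially many stable periodic solutions that uses only an additive input
\item An alternative between bounded and at least exponential multiplicity for each scalar polynomial nonlinearity
\end{itemize}

\section{Introduction}

Periodic modulation of the feed can raise the mean yield of a chemical reactor, and optimal control theory leads to modulations of bang-bang type~\cite{BSZ}. To assign a yield to such an input, one has to know which periodic trajectories it generates. With this aim, Zuyev and Benner~\cite{ZB} studied the Carath\'eodory solutions of
\begin{equation}\label{bvp}
\dot x=Ax+g(x)+u(t),\quad x(\tau)=x(0),\quad u\in L^\infty([0,\tau];\mathbb R^n).
\end{equation}
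They constructed solutions by simple and Newton iterations, and proved uniqueness under a smallness condition that links $\tau$ to the Lipschitz constant of $g$. Uniqueness under contraction assumptions is treated in~\cite{ZB26}. The case of large periods, which motivates~\cite{ZB}, suggests a further question: \emph{without such assumptions, how many solutions can one input create, and how does this number depend on $\tau$?}

Our main object is the reaction model used in the computations of~\cite{ZB}. In terms of the dimensionless concentration $C_A\ge0$ and temperature $T>0$, it reads
\begin{equation}\label{cstr}
\dot C_A=C_{\rm in}(t)-C_A-kC_Ae^{-\varkappa/T},\qquad
\dot T=T_{\rm in}(t)-T+bkC_Ae^{-\varkappa/T},
\end{equation}
with positive constants $k,b,\varkappa$. We let the feed take values in the triangle
\begin{equation}\label{UW}
U_W=\{(C_{\rm in},T_{\rm in})\mid C_{\rm in}\ge0,\ T_{\rm in}\ge T_0,\ T_{\rm in}+bC_{\rm in}\le W\},\quad W>T_0>0.
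\end{equation}
Thus $W$ bounds the temperature that the feed would reach after complete adiabatic conversion. Forced reactors with cooling can behave chaotically~\cite{MH}. In contrast, the periodic problem for~\eqref{cstr} reduces to a scalar equation, whose Poincar\'e map is monotone.

A scalar equation $\dot x=f(x)+u(t)$ has at most two periodic solutions if $f''>0$ and at most three if $f'''>0$, see~\cite{MS,SA}. Lins Neto~\cite{LN} showed that the degree alone gives no bound for polynomial equations whose nonlinear terms have arbitrary periodic coefficients. For monic equations, Ilyashenko~\cite{Il} proved a bound that is doubly exponential in a power of the size of the coefficients. For a prescribed $f$, Malta, Saldanha, and Tomei~\cite{MST} gave a numerical example of a quartic with six periodic solutions, and additional attractors in forced bistable models were studied in~\cite{BG,DN}. We are not aware of a published exponential lower bound for a prescribed scalar nonlinearity, or of a determination of the maximal number for~\eqref{cstr}.

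For $k\ge10^5$ and $T_0$ below an explicit bound, we find thresholds $W_1<W_2$ such that the maximal number of $\tau$-periodic trajectories of~\eqref{cstr}--\eqref{UW} equals one for $W\le W_1$, equals three for $W_1<W\le W_2$, and grows exponentially in $\tau$ for $W>W_2$ (Theorem~\ref{reactor}). The first threshold is the usual cusp of the steady states. At the second one, the maximal number of steady states does not change.

Section~\ref{lower} contains the construction of many periodic solutions, and Section~\ref{upper} contains the upper bounds. Section~\ref{poly} applies these tools to an arbitrary scalar polynomial with unrestricted inputs (Theorem~\ref{polythm}). The reaction model is treated in Section~\ref{application}, and open questions are listed in Section~\ref{conc}. Three lemmas are proved in the Appendix.

\emph{Notations.} The multiplier of a $\tau$-periodic solution of a scalar equation $\dot x=F(t,x)$ is $\exp\int_0^\tau F_x(t,x(t))\,dt$, the derivative of the Poincar\'e map. We call a periodic solution \emph{stable} if its Floquet multipliers have modulus less than one. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $\tau$ or on the integer $N$ below. The Euclidean norm is $\|\cdot\|$, $\partial$ denotes differentiation, and $\widehat H(\xi)=\int_{\mathbb R}H(t)e^{-i\xi t}dt$.

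\section{Construction of many periodic solutions}\label{lower}

We first arrange a Poincar\'e map that is exponentially close to the identity. We then show that $N$ of its Taylor coefficients can be corrected at a cost that is only polynomial in $N$. This allows $N$ to be exponentially large.

Let $p,q$ be consecutive zeros, in either order, of a real analytic function $V$, with $V'(p)=\lambda>0$ and $V'(q)=-\mu<0$. A solution $\gamma$ of $\dot x=V(x)$ running from $p$ to $q$ is called a \emph{connection}. The substitution $x=\gamma(t+z)$ transforms $\dot x=V(x)+v(t)$ into
\begin{equation}\label{zeq}
\dot z=v(t)K(t+z),\qquad K=1/\gamma'.
\end{equation}
Analytic linearization at $p$ and $q$ gives, for some $s_*>0$,
\begin{equation}\label{ends}
\gamma(s)=p+A^-(e^{\lambda s})\ \ (\Re s\le-s_*),\qquad
\gamma(s)=q+A^+(e^{-\mu s})\ \ (\Re s\ge s_*),
\end{equation}
where $A^\pm$ are conformal near $0$ and $A^\pm(0)=0$. In these half-planes, $K$ is a convergent series in $e^{j\lambda s}$ or $e^{-j\mu s}$, respectively, with $j\ge-1$.

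We say that $\gamma$ satisfies $(A1)$ if the following holds for some $h>0$. The function $K$ is holomorphic in the strip $\Sigma=\{|\Im s|<h\}$ and at its boundary points, except for a finite nonempty set of points $s_j=\sigma_j-ih$ and their conjugates. It extends holomorphically to a disc around each $s_j$, slit vertically downwards from $s_j$, where
$$
K''(s)=(c_j+o(1))(s-s_j)^{-\alpha}\log^\nu(s-s_j)\quad\text{as } s\to s_j.\eqno(A1)
$$
Here $c_j\ne0$, and $\alpha\in(0,1]$, $\nu\in\{0,1\}$ do not depend on $j$. In particular, $K$ is bounded near each $s_j$, so $|K(s)|\le Ce^{C|\Re s|}$ in $\Sigma$.

\begin{lemma}\label{tame}
Assumption $(A1)$ holds for every connection of a real polynomial $V$ of degree $d\ge3$. It also holds for every connection between positive zeros of $V(x)=u-x+k(w-x)e^{-1/x}$, where $u,k,w>0$.
\end{lemma}

\begin{lemma}\label{fourier}
Under $(A1)$, there are a real polynomial $Q$ and numbers $0<\beta<M$ such that $K_0=Q(\partial)K$ satisfies
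$$
|K_0(s)|\le Ce^{-M|\Re s|}\ \ (|\Re s|\ge s_*+1),\qquad
|\widehat K_0(\xi)|\ge ce^{-h|\Re\xi|}\ \ (\Im\xi=\beta).
$$
\end{lemma}

The proofs of both lemmas are deferred to the Appendix.

The function $\zeta=\tanh(\pi z/(4h))$ maps $\Sigma$ conformally onto the unit disc and has a bounded derivative. Hence, on $\Omega_N=\{z\in\Sigma\mid|\zeta|\le1-1/N\}$,
\begin{equation}\label{omega}
|\Re z|\le\tfrac{2h}{\pi}\log(2N),\qquad |\Im z|\le h-c/N.
\end{equation}
Let $J_NH$ be the vector of the first $N$ Taylor coefficients of $H$ at $0$ \emph{with respect to $\zeta$}. For $H$ holomorphic on $\Omega_N$, Parseval's identity gives
\begin{equation}\label{jet}
\|J_NH\|\le e\,\sup\nolimits_{\Omega_N}|H|.
\end{equation}

\begin{lemma}\label{control}
Assume $(A1)$ and put $\varphi(t)=J_N[K(t+\cdot)]\in\mathbb R^N$. There is $B>0$ such that, for all large $N$ and $L=B\log N$, some linear map $\mathbb R^N\ni a\mapsto v_a\in C[-L,L]$ satisfies
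$$
\int_{-L}^Lv_a(t)\varphi(t)\,dt=a,\qquad \sup|v_a|\le N^C\|a\|.
$$
\end{lemma}

\begin{proof}
Let $a=(a_0,\dots,a_{N-1})^\top$ be a unit vector. There is a polynomial $P$ with $a^\top J_NH=P(\partial)H(0)$ for all $H$. Put
$$
\psi=a^\top\varphi=P(\partial)K,\qquad \psi_0=Q(\partial)\psi=P(\partial)K_0 .
$$
Fix an integer $m\ge2hM/\pi$. Let $H_0$ be the Taylor polynomial of degree $N-1$ of $(1-\zeta^2)^{-m}\sum_ja_j\zeta^j$, and set $H(z)=(1-\zeta^2)^mH_0(\zeta)$. Then $J_NH=a$, the function $H$ is holomorphic near $\overline\Sigma$, and $|H(z)|\le N^Ce^{-M|\Re z|}$ on $\overline\Sigma$.

The transform of $H(\cdot\pm ih)$ is $e^{\mp h\xi}\widehat H(\xi)$. By Plancherel's theorem and Lemma~\ref{fourier}, the $L^2$-norm of $\widehat H/\widehat K_0$ on the line $\Im\xi=\beta$ is therefore at most $N^C$. Since $\widehat\psi_0=P(i\xi)\widehat K_0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{dual}
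1=P(\partial)H(0)=\frac1{2\pi}\int_{\Im\xi=\beta}\widehat\psi_0\,\frac{\widehat H}{\widehat K_0}\,d\xi
\le N^{C_1}\|e^{\beta t}\psi_0\|_{L^2(\mathbb R)}.
\end{equation}
As $\psi_0(t)=a^\top J_N[K_0(t+\cdot)]$, estimates~\eqref{omega} and~\eqref{jet} give $|\psi_0(t)|\le N^{C_2}e^{-M|t|}$ for $|t|\ge\frac{2h}\pi\log(2N)+s_*+1$. Fix $B>2h/\pi$ with $(M-\beta)B>C_1+C_2$. The region $|t|>L$ then contributes $o(1)$ to the right-hand side of~\eqref{dual}, so $\|\psi_0\|_{L^2[-L,L]}\ge N^{-C}$.

Let $r=\deg Q$. By~\eqref{omega},~\eqref{jet}, and Cauchy's estimates, $\varphi$ and its first $2r$ derivatives are bounded by $N^C$ on $[-L,L]$. The Sobolev interpolation inequality on this interval, whose constant is uniform in $L\ge1$, gives
$$
\|\psi_0\|_{L^2}^2\le C\|\psi\|_{W^{r,2}}^2\le C\|\psi\|_{L^2}\|\psi\|_{W^{2r,2}}\le N^C\|\psi\|_{L^2}.
$$
Thus $\|a^\top\varphi\|_{L^2[-L,L]}\ge N^{-C}$ uniformly over unit vectors $a$. The Gramian $\mathcal G=\int_{-L}^L\varphi\varphi^\top dt$ therefore satisfies $\|\mathcal G^{-1}\|\le N^C$, and we take $v_a=\varphi^\top\mathcal G^{-1}a$.
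\end{proof}

Now let $V_1,V_2$ have connections $\gamma_1,\gamma_2$ with data $p_i,q_i,\lambda_i,\mu_i$. We require opposite directions and balanced exponents:
$$
(q_1-p_1)(q_2-p_2)<0,\qquad \lambda_1\lambda_2=\mu_1\mu_2.\eqno(A2)
$$

\begin{theorem}\label{many}
Assume $(A2)$, and let $\gamma_1$ satisfy $(A1)$. Let $\Gamma_1,\Gamma_2$ be real analytic germs with positive derivatives such that $\Gamma_1(q_1)=p_2$ and $\Gamma_2(q_2)=p_1$. Then there is $c>0$ with the following property. For each $\varepsilon>0$ and all large $\tau$, there are positive $\tau_1,\tau_2$ with $\tau_1+\tau_2=\tau$ and a piecewise continuous $v$ with $|v|\le\varepsilon$ such that
$$
\Pi=\Gamma_2\circ\Phi_2\circ\Gamma_1\circ\Phi_1
$$
has at least $e^{c\tau}$ fixed points with $0<\Pi'<1$. Here $\Phi_1$ is the flow of $\dot x=V_1(x)+v(t)$ over time $\tau_1$, and $\Phi_2$ is the flow of $\dot x=V_2(x)$ over time $\tau_2$.
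\end{theorem}

\begin{proof}
By~\eqref{ends}, $(A_2^-)^{-1}(\Gamma_1(\gamma_1(s))-p_2)$ is a power series in $e^{-\mu_1s}$ without constant term. Its linear coefficient is positive by the first condition in $(A2)$. The same holds with the indices interchanged. Taking logarithms, we obtain $\Gamma_1\circ\gamma_1=\gamma_2\circ\Theta_1$ and $\Gamma_2\circ\gamma_2=\gamma_1\circ\Theta_2$. The maps $\Theta_i$ are holomorphic for large $\Re s$, real for real $s$, and
$$
\Theta_1(s)=-\rho s+b_1+O(e^{-\mu_1\Re s}),\qquad
\Theta_2(s)=-s/\rho+b_2+O(e^{-\mu_2\Re s}),
$$
where $\rho=\mu_1/\lambda_2=\lambda_1/\mu_2$.

Put $\tau_1=2S$ and $\tau_2=2\rho S-b_1+\rho b_2$, with $S$ determined by $\tau_1+\tau_2=\tau$. Let the first stage occupy the time interval $[-S,S]$. In the coordinate $x=\gamma_1(z-S)$, we have $\Pi=R\circ Z$, where $Z$ is the flow of~\eqref{zeq} over $[-S,S]$ and, for some $\eta>0$,
\begin{equation}\label{R}
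R(z)=S+\Theta_2\bigl(\tau_2+\Theta_1(S+z)\bigr)=z+O(e^{-\eta S})\quad\text{for }|\Re z|\le S/2.
\end{equation}

Take $v=v_a$ from Lemma~\ref{control}, extended by zero. Choose $C_3$ such that the $L^1$- and $L^\infty$-norms of $v_a$ are at most $N^{C_3}\|a\|$, and $|K(t+z)|,|K'(t+z)|\le N^{C_3}$ for $|t|\le L$ and $z$ within distance $N^{-2}$ of $\Omega_N$. Set $\varepsilon_N=N^{-4C_3-3}$ and $N=\lfloor e^{c_0S}\rfloor$. For a small fixed $c_0>0$ and large $S$, we have $L\le S$, $|\Re z|\le S/2-1$ on $\Omega_N$, and $e^{-\eta S}=o(\varepsilon_N)$.

Let $\|a\|\le\varepsilon_N$. Then $|v_a|\le\varepsilon$, and solutions of~\eqref{zeq} starting in $\Omega_N$ move by at most $N^{2C_3}\varepsilon_N<N^{-2}$. Consequently,
$$
\Bigl|Z(z)-z-\int_{-L}^Lv_a(t)K(t+z)\,dt\Bigr|\le N^{4C_3}\varepsilon_N^2=o(\varepsilon_N),\qquad z\in\Omega_N.
$$
Hence $\Delta_a=R\circ Z-\mathrm{id}$ is holomorphic and bounded by $1$ on $\Omega_N$. By~\eqref{jet} and~\eqref{R}, $\|J_N\Delta_a-a\|\le\varepsilon_N/2$. Brouwer's theorem, applied to $a\mapsto a-J_N\Delta_a+a^*$, solves $J_N\Delta_a=a^*$ for every $a^*\in\mathbb R^N$ with $\|a^*\|\le\varepsilon_N/2$.

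Keep $N$ fixed, and let $a^*$ be the coefficient vector of $\frac{\varepsilon_N}4\prod_{j=1}^{N-1}(\zeta-j\delta)$ with small $\delta>0$. The corresponding $\Delta_a$ differs from this polynomial by $O(\zeta^N)$, uniformly in $\delta$. Therefore,
$$
\delta^{1-N}\Delta_a\big|_{\zeta=\delta y}\longrightarrow\frac{\varepsilon_N}4\prod_{j=1}^{N-1}(y-j)\quad\text{as }\delta\to0,
$$
locally uniformly in $y\in\mathbb C$. For small $\delta$, the function $\Delta_a$ thus has $N-1$ simple real zeros, and its derivative is negative at no fewer than $(N-2)/2$ of them. Since $\Pi'>0$ and $S$ is an increasing affine function of $\tau$, the theorem follows.
\end{proof}

Assumption $(A2)$ can be verified at two critical points.

\begin{lemma}\label{folds}
Let $F_1,F_2$ be real analytic with $F_i'(x_i)=0$, $F_1''(x_1)F_2''(x_2)<0$, and $F_1'''(x_1)F_2'''(x_2)<0$. Then, for suitable constants $u_i$, the functions $V_i=F_i+u_i$ have connections that satisfy $(A2)$ and lie arbitrarily close to $x_i$.
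\end{lemma}

\begin{proof}
For $u_i$ close to $-F_i(x_i)$ on the appropriate side, $V_i$ has two simple zeros near $x_i$, at a small distance $\delta_i$ from each other. Between them, $V_i$ has the sign of $-F_i''(x_i)$, so the connections have opposite directions. The integral of $F_i'$ between the zeros vanishes, and the error formula of the trapezoidal rule gives
$$
\lambda_i-\mu_i=\tfrac16\delta_i^2\bigl(F_i'''(x_i)+o(1)\bigr),\quad\text{while}\quad
\mu_i\sim\tfrac12\delta_i|F_i''(x_i)|.
$$
The two quantities $\log(\lambda_i/\mu_i)$ are continuous in $u_i$, have opposite signs, and tend to zero with $\delta_i$. By the intermediate value theorem, their sum can be made zero.
\end{proof}

\section{Upper bounds}\label{upper}

For $f\in C^3$ and $\omega>0$, put $E=f'''+\omega^2f'$ and $\ell=2\pi/\omega$. Two integrations by parts give, for $0<y-x<\ell$,
\begin{gather}
f'(x)+f'(y)-\omega\cot\tfrac{\omega(y-x)}2\,\bigl(f(y)-f(x)\bigr)
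=\int_x^y\frac{2\sin\frac{\omega(s-x)}2\,\sin\frac{\omega(y-s)}2}{\omega\sin\frac{\omega(y-x)}2}\,E(s)\,ds,\label{id1}\\
\omega^2\bigl(f(x+\ell)-f(x)\bigr)=\int_0^\ell(1-\cos\omega s)\,E(x+s)\,ds.\label{id2}
\end{gather}
For $\omega=0$, we read~\eqref{id1} as a limit and put $\ell=\infty$. Identity~\eqref{id1} is an infinitesimal, trigonometric form of the classical cross-ratio inequality for maps with negative Schwarzian derivative, cf.~\cite{dMvS}.

\begin{lemma}\label{cross}
Let $x(t)<y(t)<x(t)+\ell$ for two $\tau$-periodic solutions of $\dot x=f(t,x)+u(t)$, where $f$ and its first three $x$-derivatives are continuous. Suppose that, for each $t$, $f_{xxx}+\omega^2f_x<0$ on $[x(t),y(t)]$ except at finitely many points. Then at least one of the two solutions is stable.
\end{lemma}

\begin{proof}
Integrate~\eqref{id1} over $[0,\tau]$. The cotangent term is the derivative of the periodic function $2\log\sin\frac{\omega(y-x)}2$, or of $2\log(y-x)$ if $\omega=0$. Hence the product of the multipliers is less than one.
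\end{proof}

The Poincar\'e map of a scalar equation is defined on an interval, so between two stable periodic solutions lies one that is not stable. Consequently,
\begin{equation}\label{count}
\text{if at most $j$ periodic solutions are not stable, there are at most $2j+1$ in total.}
\end{equation}

The next lemma shows that the exponential order cannot be exceeded in our application. Its proof, given in the Appendix, combines the growth-and-zeros method of~\cite{Il} with a distortion estimate of Denjoy type, cf.~\cite{dMvS}.

\begin{lemma}\label{expupper}
Let $F(t,x)$ be measurable in $t$, holomorphic in $x$ on a complex neighborhood of $I_0=[a_0,a_1]$, and real for real $x$. Assume that $|F|\le M_0$, $F(t,a_0)\ge m_0$, and $F(t,a_1)\le-m_0$, where $m_0>0$. Then, for $\tau\ge1$, the equation $\dot x=F(t,x)$ has at most $e^{C\tau}$ solutions with $x(0)=x(\tau)\in I_0$. For $0<\varepsilon\le1$, at most $C\tau\log(2/\varepsilon)$ of them have a multiplier outside $(e^{-\varepsilon},e^{\varepsilon})$. The constant $C$ depends only on $I_0$, its neighborhood, $M_0$, and $m_0$.
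\end{lemma}

\section{Polynomial nonlinearities}\label{poly}

Consider~\eqref{bvp} with $n=1$, and write $f(x)=Ax+g(x)$. We use the following standard consequence of continuous dependence for Carath\'eodory equations~\cite[Ch.~1]{Fi}. Suppose that a sequence of right-hand sides is locally bounded in $C^2$ with respect to the state, uniformly in $t$, and that their integrals in $t$ converge to that of a limit equation. Then the Poincar\'e maps converge locally in $C^1$. In particular, any finite set of stable periodic solutions of the limit equation persists.

\begin{theorem}\label{polythm}
Let $f$ be a real polynomial of degree $d\ge2$.
\begin{enumerate}
\item[(i)] If $f''$ does not change sign on $\mathbb R$, or if $\alpha f'+\beta f'''$ does not change sign for some $(\alpha,\beta)\ne(0,0)$, then $\dot x=f(x)+u(t)$ has at most $d$ periodic solutions for every $\tau>0$ and $u\in L^\infty[0,\tau]$.
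\item[(ii)] Otherwise there is $c>0$ such that, for every large $\tau$, some $u\in L^\infty[0,\tau]$ generates at least $e^{c\tau}$ stable periodic solutions.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) If $f''$ does not change sign, the derivative of the Poincar\'e map is strictly monotone, so there are at most two solutions. In the remaining case $d$ is odd, since $\alpha f'+\beta f'''$ has odd degree for even $d\ge4$. Reversing time if necessary, we assume that the leading coefficient of $f$ is negative. We normalize the signs so that $\alpha f'+\beta f'''\le0$; then $\alpha\ge0$.

If $\beta\le0$, then $\alpha>0$, and $\alpha f'\le-\beta f'''\le0$ at a maximum point of $f'$. Thus $f$ is strictly decreasing and there is at most one solution. If $\beta>0$, then $f'''+\omega^2f'\le0$ with $\omega^2=\alpha/\beta$. By~\eqref{count}, it suffices to show that the existence of $j\ge2$ solutions that are not stable implies $2j+1\le d$.

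Lemma~\ref{cross} excludes $\omega=0$. By~\eqref{id2}, $f(x+\ell)<f(x)$ for all $x$. The difference of two solutions can thus cross $\ell$ only downwards, and for periodic solutions it never equals $\ell$. By Lemma~\ref{cross}, our $j$ solutions stay more than $\ell$ apart. At a time when the distance between the outermost two is maximal, their values $x<y$ satisfy $f(x)=f(y)=:f_0$. Hence $(m-1)\ell<y-x<m\ell$ for an integer $m\ge j$. The polynomial $f-f_0$ has the signs $+,-,\dots,+,-$ at the points
$$
y-(m-1)\ell<x+\ell<\dots<y-\ell<x+(m-1)\ell,
$$
which gives $2m-3$ zeros. It is positive near $-\infty$, negative near $+\infty$, and vanishes at $x$ and $y$. This gives two more zeros on each side, counted with multiplicity. Thus $d\ge2m+1\ge2j+1$.

(ii) Here $d\ge4$. Every nontrivial combination $\alpha f'+\beta f''$ also changes sign. Indeed, this is assumed if $\alpha\beta=0$. If it failed with $\alpha\beta\ne0$, then $e^{\alpha x/\beta}f'$ would be monotone with limit zero at one end of $\mathbb R$, and $f'$ would not change sign.

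Let $\mathcal C\subset\mathbb R^3$ be the convex hull of the curve $(f',f'',f''')(\mathbb R)$. It has nonempty interior because $1,f',f'',f'''$ are linearly independent. By separation, the origin is interior to its projections onto the $(f',f'')$- and $(f',f''')$-planes. Therefore, both coordinates take both signs on the open set $\{(y_1,y_2)\mid(0,y_1,y_2)\in\operatorname{int}\mathcal C\}$, and this set meets two opposite open quadrants. We obtain two convex combinations $F_1,F_2$ of translates of $f$ that satisfy Lemma~\ref{folds} with $x_1=x_2=0$.

Apply Lemma~\ref{tame} and Theorem~\ref{many} with $\tau-2$ in place of $\tau$. For $\Gamma_1,\Gamma_2$, take the time-one maps of $\dot x=f(x)+u(t)$ with inputs that steer $q_1$ to $p_2$ and $q_2$ to $p_1$ at constant speed. This gives at least $e^{c\tau}$ stable $\tau$-periodic solutions of an equation
$$
\dot y=\sum\nolimits_i\theta_i(t)f(y+\xi_i)+u(t)
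$$
with finitely many $\xi_i$ and piecewise constant convex weights $\theta_i$. Let $\xi(t)$ switch rapidly between the values $\xi_i$ in the proportions $\theta_i(t)$, and smooth it periodically on a set of small measure. The stable solutions persist for $\dot y=f(y+\xi(t))+u(t)$. The substitution $x=y+\xi(t)$ yields the original equation with the input $u+\dot\xi$.
\end{proof}

\begin{remark}
For even $d$, the alternative reads as follows: there are at most two solutions if $f$ is convex or concave, and exponentially many can occur otherwise. This includes the quartic example of~\cite{MST}. In (ii), we do not claim a bound on the amplitude of $u$ that is uniform in $\tau$.
\end{remark}

\section{A non-isothermal reaction model}\label{application}

Let $\mathcal N(W,\tau)$ be the supremum, over measurable feeds with values in $U_W$, of the number of $\tau$-periodic trajectories of~\eqref{cstr}. Define $y_1>2$ and $y_2>3+\sqrt3$ by
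\begin{equation}\label{y12}
e^{y_1}\,\frac{y_1-2}{y_1+2}=k,\qquad e^{y_2}\,\frac{y_2^2-6y_2+6}{2y_2^2-6}=k.
\end{equation}
Both left-hand sides increase from $0$ to $\infty$ on the indicated ranges. Put
$$
W_1=\frac{\varkappa}{y_1-2},\qquad W_2=\frac{\varkappa(y_2-3)}{y_2^2-6y_2+6},
$$
and assume that
$$
k\ge10^5,\qquad 0<T_0<\frac{\varkappa}{2y_2}.\eqno(A3)
$$

\begin{theorem}\label{reactor}
Under $(A3)$, we have $W_1<W_2$, and every admissible feed generates at least one periodic trajectory. Moreover:
\begin{enumerate}
\item[(i)] if $T_0<W\le W_1$, then $\mathcal N(W,\tau)=1$ for all $\tau>0$;
\item[(ii)] if $W_1<W\le W_2$, then $\mathcal N(W,\tau)=3$ for all $\tau>0$;
\item[(iii)] if $W>W_2$, then $e^{c\tau}\le\mathcal N(W,\tau)\le e^{C\tau}$ for all large $\tau$, where $c,C>0$ depend on the parameters. At least $e^{c\tau}$ stable trajectories are generated by a feed that switches finitely often between the vertices of $U_W$.
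\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: reduction.} Put $x=T/\varkappa$, $w=(T+bC_A)/\varkappa$, $u=T_{\rm in}/\varkappa$, $\bar w=(T_{\rm in}+bC_{\rm in})/\varkappa$, $u_0=T_0/\varkappa$, and $w_i=W_i/\varkappa$. Then~\eqref{cstr} becomes
\begin{equation}\label{reduced}
\dot w=\bar w(t)-w,\qquad \dot x=f(x,w)+u(t),\qquad f(x,w)=-x+k(w-x)e^{-1/x},
\end{equation}
with the constraints $u_0\le u\le\bar w\le W/\varkappa$. The first equation has exactly one periodic solution $w(t)$, and it lies in $[u_0,W/\varkappa]$. For any positive periodic solution $x(t)$ of the second equation, the linear equation for $C_A$ in~\eqref{cstr} shows that $C_A\ge0$. Hence $u_0\le x(t)\le w(t)$, and it suffices to count positive periodic solutions of the scalar equation. The additional multiplier of the planar system is $e^{-\tau}$.

The interval $I_0=[u_0/2,\,2W/\varkappa]$ satisfies the assumptions of Lemma~\ref{expupper} uniformly over all feeds. This proves the upper bound in (iii). It also proves existence, because the Poincar\'e map sends $I_0$ into itself.

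\emph{Step 2: the first threshold.} With $y=1/x$, differentiation gives
\begin{equation}\label{ders}
\begin{gathered}
f_x=-1+ke^{-y}(wy^2-y-1),\qquad f_{xx}=ky^3e^{-y}\bigl(w(y-2)-1\bigr),\\
f_{xxx}=ky^4e^{-y}\bigl(w(y^2-6y+6)-(y-3)\bigr).
\end{gathered}
\end{equation}
The function $f_x$ increases strictly with $w$. As a function of $x$, it is negative near $0$ and at $x=w$, and its only critical point is a maximum at $y=2+1/w$. By~\eqref{y12}, the maximal value is zero for $w=w_1$. Thus $f(\cdot,w)$ is strictly decreasing for $w\le w_1$, which proves (i).

For $w>w_1$, the function $f_x$ has exactly two zeros $x_-(w)<x_+(w)<w$. It is positive between them, and $f_{xx}(x_-,w)>0>f_{xx}(x_+,w)$. In particular, a constant feed gives at most three equilibria. By~\eqref{y12} and~\eqref{ders}, $f_x=f_{xxx}=0$ at $(x_*,w_2)$, where $x_*=1/y_2$. Since $78e^{12}/282<10^5$, assumption $(A3)$ implies
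\begin{equation}\label{nums}
y_2>12,\qquad z:=\frac1{w_2}=y_2-3-\frac3{y_2-3}>8,\qquad 3<y_2-z<\frac{10}3.
\end{equation}
Hence $f_{xx}(x_*,w_2)>0$. It follows that $w_2>w_1$ and $x_*=x_-(w_2)$.

\emph{Step 3: a differential inequality.} We claim that, for some $\omega>0$,
\begin{equation}\label{E}
E(x,w):=f_{xxx}+\omega^2f_x<0\quad\text{for }0<x\le w\le w_2,\ \ (x,w)\ne(x_*,w_2).
\end{equation}
First let $w=w_2$, so that $y\ge z>8$. Put $\sigma=y-z-2$ and $\rho(y)=\frac{2y(y-4)}{(y-2)(y-6)}$. Differentiating~\eqref{ders}, we find
$$
E_x=kw_2y^3e^{-y}\bigl[\omega^2\sigma-y^2(y-2)(y-6)(\rho-\sigma)\bigr].
$$
The bracket is negative if $\sigma\le0$ and positive if $\sigma\ge\rho$. Since $\rho$ decreases, the condition $0<\sigma<\rho$ defines an interval of values of $y$. On this interval $y>10$ and $2<\rho<4<y-6$, and the bracket has the sign of $\omega^2-R(y)$, where $R=y^2(y-2)(y-6)(\rho/\sigma-1)$. Moreover,
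$$
(\log R)'\le\frac4{y-6}-\frac{\rho}{\sigma(\rho-\sigma)}\le\frac4{y-6}-\frac4\rho<0 .
$$
By~\eqref{nums}, the interval contains $y_2$. Set $\omega^2=R(y_2)$. Then $E(\cdot,w_2)$ increases strictly on $(0,x_*]$, decreases strictly on $[x_*,w_2]$, and vanishes at $x_*$. This proves~\eqref{E} for $w=w_2$. For $w=x$, formulas~\eqref{ders} give $f_x<0$ and $f_{xxx}=-3ky^3e^{-y}(y-2)<0$. As $E$ is affine in $w$, claim~\eqref{E} follows. We also obtain
\begin{equation}\label{Ew}
E_x(x_*,w_2)=0,\qquad E_w(x_*,w_2)>0.
\end{equation}

\emph{Step 4: at most three trajectories for $W\le W_2$.} Let $w\le w_2$ and $\ell=2\pi/\omega$. By~\eqref{id2} and~\eqref{E}, the integral of $f_x$ over any subinterval of $(0,w]$ of length $\ell$ is negative. Hence the interval $\{f_x>0\}$ is shorter than $\ell$. Any longer interval $I\subset(0,w]$ has a subinterval of length $\ell$ containing $I\cap\{f_x>0\}$, so $\int_If_x\,dx<0$ as well.

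When the distance between two periodic solutions is maximal, $f(\cdot,w(t))$ takes equal values on them. This distance is therefore less than $\ell$. By Lemma~\ref{cross}, at most one solution is not stable, and~\eqref{count} gives $\mathcal N\le3$.

\emph{Step 5: admissibility of the required feeds.} We have $-f=x\bigl(1-k(wy-1)e^{-y}\bigr)$. The maximum of $k(wy-1)e^{-y}$ over $y$ is $kwe^{-1-1/w}$, which increases with $w$. The relation $f_x(x_*,w_2)=0$ and~\eqref{nums} give
$$
kw_2e^{-1-z}=\frac{e^{y_2-z-1}}{y_2(y_2-z)-z}<\frac{e^{7/3}}{24}<\frac12 .
$$
Also, $x_-(w)\ge x_*>2u_0$ for $w_1<w\le w_2$. Thus there is $w_3>w_2$ such that, for $w_1<w\le w_3$,
\begin{equation}\label{adm}
x_\pm(w)\in(2u_0,w),\qquad u_0<-f(x,w)<w\quad\text{for all }x\in(2u_0,w).
\end{equation}
If $\bar w\equiv w\le W/\varkappa$, then every measurable $u(t)\in[u_0,w]$ is admissible. In case (ii), take $w=W/\varkappa$ and $u\equiv-f(x_0,w)$ with $x_-<x_0<x_+$. The function $f+u$ is positive near $0$, negative at $w$, and increases through zero at $x_0$. This gives three equilibria and completes the proof of (ii).

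\emph{Step 6: the lower bound.} At $x_\pm(w)$, we have $f_{xxx}=E$. By~\eqref{E} and~\eqref{Ew},
$$
f_{xxx}(x_-(w),w)>0>f_{xxx}(x_+(w),w)
$$
for $w>w_2$ close to $w_2$. Fix such a $w\le\min(w_3,W/\varkappa)$, and let $\bar w\equiv w$. Lemma~\ref{folds} with $F_1=F_2=f(\cdot,w)$ gives two connections in $(2u_0,w)$ that satisfy $(A2)$. By~\eqref{adm}, their constant inputs lie in $(u_0,w)$. Hence small perturbations of these inputs are admissible, and $(A1)$ holds by Lemma~\ref{tame}.

Again by~\eqref{adm}, the inputs $u\equiv u_0$ and $u\equiv w$ move the state downwards and upwards, respectively, throughout $(2u_0,w)$. Their flows provide $\Gamma_1$ and $\Gamma_2$ in a total time independent of $\tau$. Theorem~\ref{many} now gives, for every large $\tau$, an admissible feed with at least $e^{c\tau}$ stable periodic trajectories. This feed is a weak-$*$ limit of piecewise constant feeds with values at the vertices of $U_W$. The stable trajectories persist under this approximation, as recalled in Section~\ref{poly}.
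\end{proof}

The variables of~\cite{ZB} are $x_1=C_A-1$ and $x_2=T-1$, and its inputs are related to the feed by $C_{\rm in}=1+k_1e^{-\varkappa}+u_1$ and $T_{\rm in}=1+k_2e^{-\varkappa}+u_2$, with $k=k_1$ and $b=-k_2/k_1$. We use the Arrhenius terms as written in~\cite[Eq.~(2)]{BSZ}. Their factors $k_i$ are not printed in~\cite{ZB}, but are needed for the origin to be an equilibrium. For the hydrolysis parameters $k_1=5.819\cdot10^7$, $k_2=-8.99\cdot10^5$, and $\varkappa=17.77$, we obtain
$$
y_1\approx18.101,\qquad y_2\approx18.921,\qquad W_1\approx1.104,\qquad W_2\approx1.129.
$$
The thresholds correspond to about $331$~K and $339$~K, and $(A3)$ holds for $T_0\le0.46$.

\begin{remark}
The control rectangle of~\cite{ZB} is too small to produce multiple trajectories. There, $0<C_{\rm in}\le3.92$ and $T_{\rm in}\ge0.916$, so all periodic trajectories lie in the convex set $0<C_A\le3.92$, $T\ge0.916$. On this set,
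$$
f_x=-1+ke^{-\varkappa/T}\bigl(\varkappa bC_A/T^2-1\bigr),\qquad \varkappa bC_A<1.08.
$$
The bracket is negative for $T\ge1.04$, and $f_x<-1+2.22\cdot0.29<0$ for $T\le1.04$. Together with Step~1, this shows that each measurable input in the rectangle generates exactly one periodic trajectory, for every $\tau$. This answers the existence question raised in~\cite[Sect.~4]{ZB} for these parameters.
\end{remark}

\begin{remark}
Suppose that a feed generates at least $e^{c\tau}$ trajectories, and apply Lemma~\ref{expupper} with $\varepsilon=\exp(-e^{c\tau/2})$. All but $C\tau e^{c\tau/2}$ of these trajectories have a multiplier in $(e^{-\varepsilon},e^{\varepsilon})$. The linearized periodic problem, on which the Newton schemes of~\cite{ZB} rely, is singular exactly when a multiplier equals one. Most of the trajectories are thus doubly exponentially close to this degenerate case.
\end{remark}

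\section{Conclusions and future work}\label{conc}

Under $(A3)$, the maximal number of periodic trajectories of the adiabatic reactor passes from three directly to exponential growth in the period. The transition occurs when $f_{xxx}$ changes sign at the ignition point $x_-$, and it can be located by solving one scalar equation. Scalar polynomial equations with unrestricted inputs have a similar gap: if one input generates more solutions than the degree, then suitable inputs generate exponentially many for all large periods.

Our constants $c$ and $C$ do not match, and we do not know whether $\tau^{-1}\log\mathcal N(W,\tau)$ converges. We have not estimated the number of switchings of the constructed feeds, and the maximal number of trajectories for a prescribed number of switchings remains to be found. It is also open whether $(A1)$ can be removed from Theorem~\ref{many} for analytic nonlinearities that do not reduce to a Riccati equation.

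\appendix
\section{Appendix}

\emph{Proof of Lemma~\ref{tame}.}
Consider first a connection $\chi$ of an entire function $G$ that is real on $\mathbb R$. By~\eqref{ends} and compactness, $\chi$ is holomorphic in a widest strip $\Sigma=\{|\Im s|<h\}$ with $h>0$. By uniqueness of solutions, its continuations omit the zeros of $G$, so $h<\infty$ by Picard's theorem. The singular points on the line $\Im s=-h$ form a nonempty compact set. At each such point $s_0$, we have $\chi(s)\to\infty$ as $s\to s_0$ in $\Sigma$, since otherwise the local existence theorem would continue $\chi$ across $s_0$. It suffices to establish the continuation to a slit disc and the asymptotics in $(A1)$ at each $s_0$. These imply that the singular points are isolated, hence finite in number.

\emph{Polynomial case.} Take $G=V$. The function $\sigma(x)=\int_x^\infty dx/V$ is holomorphic at infinity with a zero of order $d-1$, and $\sigma(\gamma(s))=s_0-s$. Hence $1/\gamma$ is a convergent power series in $(s-s_0)^{1/(d-1)}$ that starts with a nonzero linear term. Then $K=1/V(\gamma)$ is such a series with leading power $(s-s_0)^{d/(d-1)}$. This gives $(A1)$ with $\alpha=(d-2)/(d-1)$ and $\nu=0$.

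\emph{Arrhenius case.} The function $\chi=-1/\gamma$ is a connection of
$$
G(\chi)=u\chi^2+\chi+k\chi(w\chi+1)e^\chi,
$$
and $K=\chi^2/G(\chi)$ is holomorphic wherever $\chi$ is. We first show that $\Im\chi$ is bounded on $\Sigma$. In the upper half-plane, write $\chi=\chi_1+i\chi_2$ and $G=u\chi^2+\chi+e^{\Lambda}$, where
$$
\Lambda=\chi+\log\bigl(k\chi(w\chi+1)\bigr),\qquad 0<\Im\Lambda-\chi_2<2\pi,\qquad \Lambda'=1+O(1/|\chi|)\ \text{ as }\chi\to\infty.
$$
Take a large $Y\equiv-\pi/2\pmod{2\pi}$. On the level set $\Im\Lambda=Y$, we have $\chi_2>Y-2\pi$ and
$$
\Im(\Lambda'G)\le-\tfrac14kw|\chi|^2e^{\chi_1}+2u\chi_1\chi_2+C_0|\chi|,
$$
with $C_0$ independent of $Y$. The right-hand side is negative for large $Y$. Indeed, if $\chi_1\le-C_0/u$, the sum of the last two terms is nonpositive once $\chi_2\ge C_0/u$. If $\chi_1\ge-C_0/u$, this sum is at most $|\chi|(2u|\chi_1|+C_0)\le C|\chi|e^{\chi_1}$, and the first term dominates.

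Real-time trajectories therefore cannot reach the level $\Im\Lambda=Y$ from below. The image of each horizontal line of $\Sigma$ is a trajectory issuing from the real point $-1/p$. Using also complex conjugation, we conclude that $|\Im\chi|\le Y$ on $\Sigma$.

It follows that $\Re\chi\to-\infty$ or $\Re\chi\to+\infty$ as $s\to s_0$ in $\Sigma$. In the first case, $\gamma\to0$, $\arg\gamma\to0$, and $\gamma'=V(\gamma)\to u$. Then $\gamma(s)\sim u(s-s_0)$, which contradicts $\arg\gamma\to0$ on a vertical approach. Hence $\Re\chi\to+\infty$.

On the half-strip $\{\Re\chi>X,\ |\Im\chi|<Y+5\}$ with large $X$, put $\sigma(\chi)=\int_0^\infty dt/G(\chi+t)$. Uniformly as $\Re\chi\to\infty$, we have $G\sim kw\chi^2e^\chi$ and $\sigma\sim1/G$. Thus
$$
\Psi:=-\log\sigma=\chi+2\log\chi+\log(kw)+o(1),\qquad \Psi'=\frac1{G\sigma}\to1 .
$$
So $\Psi$ is univalent on the half-strip. By Rouch\'e's theorem, its image contains all points with large real part and imaginary part in $[-Y-4,Y+4]$. Since $\sigma(\chi(s))=s_0-s$, the formula $\chi(s)=\Psi^{-1}(-\log(s_0-s))$ continues $\chi$ to a slit disc. There, $\chi\sim-\log(s-s_0)$ and $G(\chi)\sim1/(s_0-s)$.

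Finally, $K'=2\chi-\chi^2G'/G$, while $G'/G=1+O(\chi^{-1})$ and $(G'/G)'=O(\chi^{-2})$ on the half-strip. Therefore,
$$
K''=G(\chi)\bigl(-2\chi+O(1)\bigr)\sim-\frac{2\log(s-s_0)}{s-s_0},
$$
which is $(A1)$ with $\alpha=\nu=1$. \hfill$\square$

\medskip
\emph{Proof of Lemma~\ref{fourier}.}
We use Hankel contours, as in singularity analysis~\cite{FO}. Number the singular points so that $\sigma_1$ is the largest real part. Choose $\beta_0>0$ such that
\begin{equation}\label{dominant}
|c_1|e^{\beta\sigma_1}\ge2\sum\nolimits_{j>1}|c_j|e^{\beta\sigma_j}\quad\text{for }\beta\ge\beta_0,
\end{equation}
and put $M=\beta_0+2$. Let $Q(X)=\prod_{j=-1}^{m}(X-j\lambda)(X+j\mu)$ with $m\min(\lambda,\mu)\ge M$. The operator $Q(\partial)$ annihilates all terms with $j\le m$ in the two series for $K$. This proves the first estimate, and $\widehat K_0$ is holomorphic for $|\Im\xi|<M$.

By Cauchy's estimates, the relation in $(A1)$ can be differentiated in the sector $-\pi/4\le\arg(s-s_j)\le5\pi/4$. There,
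$$
K_0(s)=(\kappa c_j+o(1))(s-s_j)^{-a}\log^\nu(s-s_j),\qquad a=\alpha+\deg Q-2>1,
$$
with $\kappa\ne0$ independent of $j$. Let $\xi=\xi_1+i\beta$ with $\beta\in[\beta_0,\beta_0+1]$ and $\xi_1\to+\infty$. Move the path of integration for $\widehat K_0$ to the line $\Im s=-h-\delta$, with a small fixed $\delta>0$, making a detour around each $s_j$. The detour follows the two boundary rays of the sector, joined by an arc of radius $1/\xi_1$ above $s_j$.

The horizontal parts contribute $O(e^{-(h+\delta)\xi_1})$. On a detour, substitute $s=s_j+iy/\xi_1$. By dominated convergence, the normalized integral tends to the Hankel integral $\int y^{-a}e^y\,dy=\pm2\pi i/\Gamma(a)\ne0$. Hence, uniformly in $\beta$,
$$
\widehat K_0(\xi)=\kappa'\,\xi_1^{a-1}\log^\nu\xi_1\,\Bigl(\sum\nolimits_jc_je^{-i\xi s_j}+o(e^{-h\xi_1})\Bigr),\qquad\kappa'\ne0.
$$
Since $|e^{-i\xi s_j}|=e^{\beta\sigma_j-h\xi_1}$, inequality~\eqref{dominant} gives the second estimate for large $\xi_1$. The case $\xi_1\to-\infty$ follows from $\widehat K_0(-\bar\xi)=\overline{\widehat K_0(\xi)}$. Thus $\widehat K_0$ has finitely many zeros with $\beta_0\le\Im\xi\le\beta_0+1$, and we choose $\beta$ so that the line $\Im\xi=\beta$ avoids them. \hfill$\square$

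\medskip
\emph{Proof of Lemma~\ref{expupper}.}
After shrinking the neighborhood, we may assume that $F_x$ and $F_{xx}$ are bounded on it. The flow $\phi_t$ maps $I_0$ into itself. Put
$$
G(x)=\log\phi_\tau'(x)=\int_0^\tau F_x(t,\phi_t(x))\,dt .
$$
By Rolle's theorem, $G$ has a zero between any two fixed points of $\phi_\tau$. The conditions at the endpoints give $|\phi_\tau(I_0)|\le(1-c)|I_0|$ for $\tau\ge1$. Hence $|G(x_0)|\ge c$ at some $x_0\in I_0$.

For an interval $I\subset I_0$, put $\mathfrak m(I)=\int_0^\tau|\phi_t(I)|\,dt$. This defines a measure with positive continuous density and total mass at most $|I_0|\tau$. Since $\log|\phi_t(I)|$ is Lipschitz in $t$ with a uniform constant, $\max_t|\phi_t(I)|\le C\mathfrak m(I)$. Divide $I_0$ into $n\le C\tau$ intervals of equal measure, at most a small fixed $\delta$. For such an interval $I$ with midpoint $x_I$, let $D_I(r)$ be the closed disc with center $x_I$ and radius $r|I|$.

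We claim that $\phi_t$ is holomorphic on $D_I(20)$ for $t\le\tau$, with
\begin{equation}\label{distortion}
\bigl|\log\bigl(\phi_t'(z)/\phi_t'(x_I)\bigr)\bigr|\le\tfrac1{10},\qquad z\in D_I(20).
\end{equation}
As long as this holds, $|\phi_t(z)-\phi_t(x_I)|\le25|\phi_t(I)|\le C\delta$. The complex solutions thus remain in the neighborhood, and the left-hand side of~\eqref{distortion} is at most $25\delta\sup|F_{xx}|<1/10$. The claim follows by continuity in $t$. In particular, $|G|\le C_4\tau$ on $D_I(20)$. By~\eqref{distortion}, the density of $\mathfrak m$ varies by a factor of at most $e^{1/5}$ on each interval, so the lengths of adjacent intervals differ by a factor less than $2$.

Let $b_I=\log\bigl(C_4\tau/\max_{D_I(1)}|G|\bigr)$. If $I'$ is adjacent to $I$, then $D_{I'}(1)\subset D_I(4)$. Hadamard's three-circle theorem with the radii $|I|,4|I|,20|I|$ gives $b_I\le2b_{I'}$. Starting from the interval that contains $x_0$, we obtain $b_I\le2^n\log(C_4\tau/c)$ for every $I$. Jensen's inequality, centered at a point of $D_I(1)$ where $|G|$ is maximal, shows that $G$ has at most $b_I$ zeros in $I$. Summation over the intervals proves the first assertion.

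If $I$ contains two fixed points, then $G$ vanishes somewhere in $I$, and $|G|\le1/5$ on $D_I(20)$ by~\eqref{distortion}. If also $|G|\ge\varepsilon$ at a point of $I$, Jensen's inequality centered there allows at most $\log(1/\varepsilon)$ zeros in $I$. Summation proves the second assertion. \hfill$\square$

\end{document}
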